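# Exact Irrelevance and Independence Axioms for Two Families of Statements in Countable Quasi-Bayesian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes patterns of Walley's irrelevance among finitely many variables with countably many values. Credal sets consist of countably additive measures, and conditioning on an event of lower probability zero is vacuous. Two characterizations are proved. The first allows arbitrary logical relations among variables, and covers the statements that have one fixed variable as a side, as the semi-graphoid axioms do. The second assumes logical independence, and covers all statements with at least one finite-valued side. Each has a counterpart for Walley's independence. The two axiom systems differ, and a cyclic rule that is valid for logically independent finite-valued variables fails for infinite-valued ones.

## 1 Introduction

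This paper seeks axioms that describe Walley's concepts of irrelevance and independence [14, Chapter 9] exactly, for variables that may take infinitely many values.

Cozman [1] studied these concepts for discrete variables, finite or countable. He proved that irrelevance satisfies the semi-graphoid axioms [3, 12] other than symmetry, and that independence satisfies those other than contraction. Cozman and Walley [2] extended the analysis and gave counterexamples to contraction and intersection. Moral [11] treated sets of desirable gambles, and De Bock [4] presented separation properties of credal networks. Work on infinite spaces has concentrated on independent products [5, 10]. These works establish or refute particular properties, but do not determine all valid ones. For a single probability measure no finite list of rules is complete [13], and implication is undecidable [9].

Here the two theorems of [1] are replaced by necessary and sufficient conditions, in two settings. Theorem 1 concerns arbitrary discrete variables, and statements with one fixed variable as a side. Theorem 2 concerns logically independent variables, and statements with a finite-valued side. Theorem 3 treats independence in both settings. Statements outside these two families are not characterized; Section 6 shows that they obey further rules.

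## 2 Semi-graphoid Axioms and Their Extensions

Consider variables $X_i$, $i\in N$, with $|N|=n$, each having finitely or countably many values. They are *logically independent* if every combination of their values is possible. Juxtaposition of sets denotes union.

A *triple* $(A,B|C)$ consists of disjoint subsets of $N$ with $B\neq\emptyset$. It stands for "$X_A$ is irrelevant to $X_B$ given $X_C$." Its *sides* are $A$ and $B$, and its *target* is $B$. In [1], Axiom A1 is symmetry and Axiom A2 concerns overlapping arguments. Axioms A3–A5 (decomposition, weak union and contraction) say that

$$(AL,B|C)\ \text{ holds if and only if }\ (A,B|C)\ \text{ and }\ (L,B|AC)\ \text{ hold.}\tag{1}$$

Split $N$ into disjoint sets $V$ and $M$. A triple is *admissible* if $A\subseteq V$ or $B\subseteq V$. A *structure* $\mathcal S$ is a set of admissible triples that includes all those with $A=\emptyset$. There are two settings.

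- In the *unrestricted setting*, $V=\{0\}$ and nothing further is assumed about the variables. The axioms of [1], in both directions, are expressed by admissible triples.
- In the *product setting*, the variables are logically independent. Those in $V$ have finitely many values (at least two), and those in $M$ have infinitely many.

Fix a target $B$. Sets $C\subseteq D\subseteq N\setminus B$ are *linked* if $(D\setminus C,B|C)\in\mathcal S$. If they are not linked, the step from $C$ to $D$ is an *ascent*. A *walk* is a sequence $D_0,\dots,D_k$ whose steps are ascents or links, the links being traversed in either direction. A closed walk ($D_k=D_0$) is *guarded* if every element of $M$ added by an ascent is missing from some later set of the sequence.

The following axioms are used.

**H** If $(A,BL|C)\in\mathcal S$, with $B$ nonempty and disjoint from $L$, then $(A,B|CT)\in\mathcal S$ for all $T\subseteq L$.

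**G** For every target, no guarded closed walk contains an ascent.

**R** (for $V=\{0\}$ and target $\{0\}$) There is a preorder $\preceq$ on the subsets of $M$, with associated equivalence $\approx$, such that:

- **R1** For $C\subseteq D$, the conditions "$C$ and $D$ are linked", $D\preceq C$ and $D\approx C$ are equivalent.
- **R2** If $C\subseteq D$, $C\approx C'$, $D\approx D'$ and $CD'\subseteq C'$, then $C\preceq D$.

Axiom G implies (1): for $C\subseteq D\subseteq L$, consider the closed walks $C,D,L,C$ and $C,L,D,C$. Axiom R implies (1) for target $\{0\}$. Indeed, if $C\approx L$ then R2 gives $D\preceq L$, so $C\approx D\approx L$ by R1; the converse is transitivity.

## 3 Quasi-Bayesian Theory

A *credal set* $K$ is a nonempty closed convex set of countably additive probability measures. Put $\underline P(e)=\inf_{P\in K}P(e)$. For a nonempty event $e$ and a bounded function $f$, define

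$$\overline E[f|e]=\sup_{P\in K}E_P[f|e]\ \text{ if }\underline P(e)>0,\qquad \overline E[f|e]=\sup f\ \text{ otherwise},$$

and $\underline E[f|e]=-\overline E[-f|e]$. The second clause is the convention of [1], read as allowing every distribution of the target. One could instead take the supremum over $e$ only. The two readings agree in the product setting, and whenever all nonempty events have positive lower probability. In other cases the results below refer to the displayed definition.

**Definition 1.** *The triple $(A,B|C)$ holds in $K$ if $\overline E[f|X_{AC}]=\overline E[f|X_C]$ at all possible values, for every bounded $f(X_B)$. Independence means that $(A,B|C)$ and $(B,A|C)$ both hold. The set $K$ represents $\mathcal S$ if the admissible triples that hold in $K$ are exactly those of $\mathcal S$.*

The first lemma is a maximum principle.

**Lemma 1.** *Let $e_1,e_2,\dots$ partition $e$. If $\overline E[f|e_k]\le\overline E[f|e]$ for all $k$, then equality holds for all $k$. In particular, $\overline E[f|e]\le\sup_k\overline E[f|e_k]$ always.*

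*Proof.* Put $m=\overline E[f|e]$ and suppose $\overline E[f|e_1]=m-\delta$ with $\delta>0$. This value is below $\sup f$, so $\underline P(e)\ge\underline P(e_1)>0$. By countable additivity, $E_P[f|e]\le m-\delta\underline P(e_1)$ for all $P\in K$, a contradiction. ∎

The next lemma is essentially properties A3″ and A4″ of [1].

**Lemma 2.** *The triples that hold in a credal set satisfy H.*

*Proof.* Suppose $(A,BL|C)$ holds. Fix a possible value $x_{ACT}$, and let $\iota$ be the indicator of $x_T$. The case $\iota\equiv1$ is immediate. Otherwise let $D$ be either $C$ or $AC$; the number $p=\underline E[\iota|x_D]$ is the same for both. If $p=0$, both events $x_{DT}$ have lower probability zero. If $p>0$, both have positive lower probability, and $\overline E[f|x_{DT}]\le\lambda$ is equivalent to $\overline E[(f-\lambda)\iota|x_D]\le0$. For $f=f(X_B)$, this condition is the same for both choices of $D$. ∎

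The last lemma builds credal sets from finitely supported pieces. It uses the invariance of density ratio classes under conditioning and marginalization [15], and parity functions of the kind familiar from completeness proofs for stochastic independence [6]. For a tuple $\theta=(\theta_i)_{i\in M}$, write $\theta_D$ for its restriction to $D\cap M$.

**Lemma 3.** *Let $\mathcal S$ satisfy H, and suppose that for targets $B\not\subseteq V$ no closed walk contains an ascent. Let $\Theta$ be a nonempty countable set of tuples. Suppose that for each target $B\subseteq V$ there are:*

- *functions $F^D:\Theta\to[1,2]$, for $D\subseteq N\setminus B$, depending only on $\theta_D$;*
- *for each $\theta$, a random element $\tau$ of $\Theta$ with finitely supported law $\gamma_\theta$ and expectation $E_\theta$, where $\gamma_\theta(\theta)>0$;*
- *for each $\theta$ and $T\subseteq N\setminus B$, a set $\Psi_\theta(T)$ of functions of $\tau$ with values in $[-3,3]$, closed under multiplication by numbers in $[-1,1]$.*

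*Suppose these objects satisfy:*

*(a) an admissible $(A,B|C)$ is in $\mathcal S$ if and only if $F^{AC}=F^C$;*

*(b) $|E_\theta[\psi|\tau_D]|\le F^D(\tau)$ for $\psi\in\Psi_\theta(T)$ and $D\supseteq T$;*

*(c) some $\psi\in\Psi_\theta(T)$ has $E_\theta[\psi|\tau_T=\theta_T]=F^T(\theta)$;*

*(d) if $(A,BL|C)\in\mathcal S$, with $B\cap L=\emptyset$, $\emptyset\ne A\subseteq V$ and $T\subseteq ACL$, then each $\psi\in\Psi_\theta(T)$ has the same conditional expectation given $\tau_{BCL}$ as some $\psi'\in\Psi_\theta(C(T\cap L))$.*

*Then $\mathcal S$ is represented by a compact credal set on $\Theta\times\{\pm1\}^N$ that gives each point $(\theta,b)$ positive lower probability. The variables are $X_i=(\theta_i,b_i)$ for $i\in M$ and $X_i=b_i$ for $i\in V$.*

*Proof.* Such objects exist also for $B\not\subseteq V$. Let $F^D$ be the constant $1+2^{-n}r(D)$, where $r(D)$ counts the sets from which some walk reaches $D$. For $C\subseteq D$ this gives $F^C\le F^D$, with equality exactly when the sets are linked. Take $\tau=\theta$, and let $\Psi_\theta(T)$ consist of the constants in $[-F^T,F^T]$. Conditions (a)–(c) are clear. For (d), put $T'=C(T\cap L)$; then $F^T\le F^{AT'}=F^{T'}$ by H.

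*Step 1: the credal set.* Let $\mu$ be a positive probability on $\Theta$, and let $u$ be uniform on $\{\pm1\}^N$. Put $\chi_T=\prod_{i\in T}b_i$. Let $g_B$ equal $1$ if all signs in $b_B$ are positive, $-1$ if all are negative, and $0$ otherwise. Put $\kappa=1/(18(n+1))$ and $t_B=1/3+3\kappa|B|$.

A *block* is a nonempty subset of $\Theta$ obtained by fixing $\theta_D$ for some $D$. For each target $B$, block $z$, set $T\subseteq N\setminus B$ and choice of $\psi_\theta\in\Psi_\theta(T)$ for $\theta\in z$, define

$$\nu=\sum_{\theta\in z}\mu(\theta)\gamma_\theta+\sum_{\theta\notin z}\mu(\theta)\delta_\theta,\qquad \sigma=\sum_{\theta\in z}\mu(\theta)\,\psi_\theta\gamma_\theta,$$

$$P=(1+g_Bh)\,(\nu\times u),\qquad h=t_B+\kappa\chi_T\,\sigma/\nu .$$

Here $\delta_\theta$ is a point mass. As $|\sigma|\le3\nu$, the function $h$ lies in $[1/3,1/2]$. It does not depend on $b_B$, so $P$ is a probability measure. Call it a *generator of type $B$*.

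For each such $\nu$, take as *basic generators* all probabilities whose density $q$ relative to $\nu\times u$ satisfies $\sup q\le2\inf q$. Let $K$ be the closed convex hull of all generators, in total variation.

Each generator lies between $\frac12\nu\times u$ and $2\nu\times u$. Since $\nu(\theta)\ge\mu(\theta)\gamma_\theta(\theta)$ and there are finitely many targets, points have positive lower probability. Since $\|\nu-\mu\|_1\le2\mu(z)$ and $\sum_z\mu(z)\le2^n$, the measures $\nu$ are uniformly tight, so $K$ is compact. Bounds on conditional expectations are closed linear constraints on $P$, so upper expectations can be computed over the generators.

Let $w$ be the block determined by $\theta_D$. For a generator of type $B$ with $T\subseteq D\subseteq N\setminus B$, condition (b) gives

$$|\sigma(w)/\nu(w)|\le F^D(\theta).\tag{2}$$

By (c) and scaling, every value in this range occurs with $T=D$ and $z=w$.

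*Step 2: the triples of $\mathcal S$ hold.* Take $(A,B'|C)\in\mathcal S$ with $A\neq\emptyset$. Fix a point $(\theta,b)$, with values $x$, and let $D$ be $C$ or $AC$. It suffices to show that the generators yield the same set of laws of $X_{B'}$ given $x_D$ for both choices.

The basic generators for $\nu$ yield exactly the laws whose density, relative to the conditional law under $\nu\times u$, satisfies $\sup q\le 2\inf q$. Averaging preserves this bound. Conversely, such a density extends to a function of $X_{B'}$ with the same bounds, which after normalization defines a basic generator. By admissibility, the conditional law under $\nu\times u$ is the same for both $D$.

A generator of type $B\not\subseteq B'$ yields one of those laws. To see this, pick $i\in B\setminus B'$. If $i\in D$, then $g_B$ does not change sign on $x_D$, so $1+g_Bh$ stays in $[1,3/2]$ or in $[1/2,1]$. If $i\notin D$, its average over $b_i$ lies in $[3/4,5/4]$.

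There remain the types $B\subseteq B'$. Put $L=B'\setminus B$.

Suppose $B'\subseteq V$. By (2), the conditional laws are exactly those with density $1+g_B(t_B+\kappa a\chi_S)$ relative to the uniform law, where $S\subseteq L$ and $|a|\le F^{DS}(\theta)$. Here $S=T\cap L$, and $a=0$ if $T\not\subseteq DL$. By H and (a), $F^{CS}=F^{ACS}$.

Suppose instead $A\subseteq V$. The conditional law is proportional to

$$(1+t_Bg_B)\,\bar\nu+\kappa g_B\chi_T\,\bar\sigma,$$

where bars denote marginals on $\theta_{B'C}$, and the last term is absent unless $T\subseteq DL$. A law without that term is obtained for either $D$ by taking $\sigma=0$. If $T\subseteq CL$, the generator gives the same law for both $D$. If $T\subseteq ACL$, its law given $x_{AC}$ is the law given $x_C$ of another generator: replace $T$ by $C(T\cap L)$ and each $\psi_\theta$ by $\pm\psi'_\theta$ from (d), with a suitable common sign.

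*Step 3: no other admissible triple holds.* For $D\subseteq N\setminus B$, consider the ratio $P(g_B=1|x_D)/P(g_B=-1|x_D)$. Write $\rho(t)=(1+t)/(1-t)$.

For basic generators, and for types not contained in $B$, Step 2 bounds this ratio by $2<\rho(t_B)$. For types strictly contained in $B$ it is at most $\rho(t_B)$, because $h\le t_B$. For type $B$, its maximum is $\rho(t_B+\kappa F^D(\theta))$ by (2). This is therefore its maximum over $K$. So the upper expectations of functions of $X_B$ given $x_D$ determine $F^D(\theta)$, and (a) completes the proof. ∎

## 4 Irrelevance and the Extended Axioms

The first theorem completes Theorem 1 of [1] for statements about a fixed variable. Its construction uses the additive secret sharing of Ito, Saito and Nishizeki [7].

**Theorem 1.** *In the unrestricted setting, a structure is represented by some credal set over some discrete variables if and only if it satisfies H and R. The credal set can be chosen compact, with positive lower probability at every point and with $X_0$ binary.*

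*Proof. Necessity.* Lemma 2 gives H. For bounded $f(X_0)$, write $\Phi^D=\overline E[f|X_D]$. Define $C\preceq D$ to mean $\Phi^C\le\Phi^D$ everywhere, for every $f$. Lemma 1 gives R1.

Under the hypotheses of R2, fix $f$ and consider the discrete variable $Y=(X_C,\Phi^D)$. It is a function of $X_D$. It is also a function of $X_{C'}$, because $\Phi^D=\Phi^{D'}$. Now use Lemma 1 three times.

1. Refining $Y$ to $X_{C'}$ gives $\overline E[f|Y]\le\Phi^C$, because $\Phi^{C'}=\Phi^C$ is a function of $Y$.
2. Refining $X_C$ to $Y$ then gives $\overline E[f|Y]=\Phi^C$.
3. Refining $Y$ to $X_D$ gives $\overline E[f|Y]\le\Phi^D$.

Thus $C\preceq D$.

*Sufficiency.* Apply Lemma 3. For $B\neq\{0\}$, links do not change $D\cap M$. A closed walk therefore stays within a pair $C$, $C\cup\{0\}$, and it can descend only if the pair is linked. So it has no ascent. It remains to treat $B=\{0\}$, for which (d) is void.

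The classes $[D]$ of $\approx$ are partially ordered. Put $\widehat D=\{[L]:L\subseteq D\}$. By R1, $[D]$ is maximal in $\widehat D$, and $[\emptyset]$ is minimal among all classes.

Let $\oplus$ denote bitwise addition modulo 2. Let $\Theta$ consist of the arrays of nonnegative integers $(\theta_{j,L})_{j\in L\subseteq M}$ whose *labels*

$$\xi(L)=\bigoplus_{j\in L}\theta_{j,L}$$

depend only on $[L]$ and increase strictly with $[L]$. The component $\theta_j$ lists the entries with first index $j$. Put $F^D=2-1/(1+\xi(D))$. Every strictly increasing labeling with $\xi(\emptyset)=0$ occurs, including one that separates all classes. Hence (a) holds.

Fix $\theta$, with labels $\xi$, and put $\eta=\xi+1+\max\xi$. For small $\epsilon>0$, generate $\tau$ as follows.

1. Draw a down-closed set $I$ of classes, containing $[\emptyset]$, with probability proportional to $\epsilon^{|I|}$.
2. Independently for each nonempty $L$, draw a subset $Z_L\subseteq L$ uniformly among those of even size if $[L]\in I$, and of odd size otherwise.
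3. For $j\in Z_L$, replace $\theta_{j,L}$ by $\theta_{j,L}\oplus\xi(L)\oplus\eta(L)$.

The labels of $\tau$ are $\xi$ on $I$ and $\eta$ elsewhere. So $\tau\in\Theta$, and $\tau$ determines $I$. Also $\gamma_\theta(\theta)>0$. If $L\not\subseteq D$, then $Z_L\cap D$ is uniform whatever the parity. Consequently, conditioning on $\tau_D$ has the same effect on $I$ as conditioning on $I\cap\widehat D$.

Fix $C\subseteq M$ and put $a=F^C(\theta)$. Call a down-closed set *good* if it is generated by some $S$ with $\widehat C\subseteq S\subseteq\widehat{C'}$, where $C\subseteq C'$ and $C\approx C'$. Define $\varphi$ on the down-closed sets $J\supseteq\widehat C$ by

$$E_\theta[\varphi(I)\mid I\supseteq J]=\begin{cases}a&\text{if $J$ is good,}\\0&\text{otherwise.}\end{cases}\tag{3}$$

This system is triangular, and its matrix tends to the identity as $\epsilon\to0$. So $\varphi(J)$ tends to the right side of (3). Let $\psi=\varphi(I)$ when $\tau_C=\theta_C$, and $\psi=0$ otherwise. Let $\Psi_\theta(C)=\{\lambda\psi:|\lambda|\le1\}$. For small $\epsilon$, $|\psi|\le3$.

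Take $D\supseteq C$ and a value of $\tau_D$ with $\tau_C=\theta_C$; other values give expectation zero. Then

$$E_\theta[\psi|\tau_D]=E_\theta[\varphi\mid I\cap\widehat D=S]$$

for the set $S\supseteq\widehat C$ that $\tau_D$ determines.

Suppose $D\approx C$. By inclusion–exclusion, the indicator of $I\cap\widehat D=S$ is a linear combination of indicators of events $I\supseteq S'$ with $S\subseteq S'\subseteq\widehat D$. By (3), $\varphi-a$ integrates to zero on each of them. So the expectation is $a=F^D(\tau)$. This proves (c), and (b) for such $D$.

Suppose $D\not\approx C$. The down-closure $J$ of $S$ is the least $I$ with $I\cap\widehat D=S$, so the expectation tends to the right side of (3). This limit is strictly below $F^D(\tau)$ in every case:

- If $J$ is not good, the limit is zero.
- If $J$ is good and $[D]\notin S$, the label of $D$ at $\tau$ is $\eta(D)>\xi(C)$.
- If $J$ is good and $[D]\in S$, then $[D]$ is maximal in $J$, so it belongs to every generating set of $J$. Thus $D\approx D'$ for some $D'\subseteq C'$. By R2, $C\preceq D$, and so $\xi(D)>\xi(C)$.

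For each $\theta$ there are finitely many inequalities, so a small $\epsilon$ gives (b). ∎

Logical independence allows the value of a variable to be discarded and later restored. This makes more rules valid. The guard condition that captures them resembles the size-change criterion for termination [8].

**Theorem 2.** *In the product setting, with any prescribed sets of values, a structure is represented by a credal set if and only if it satisfies H and G. The credal set can be chosen compact, with positive lower probability at every point.*

*Proof. Necessity.* Lemma 2 gives H. Take a guarded closed walk $D_0,\dots,D_k$ for target $B$, a bounded $f(X_B)$, and a value $y$ of $X_{N\setminus B}$. Write $\Phi^D=\overline E[f|X_D]$. Only finitely many values agree with $y$ on $M\setminus B$ and on $\bigcap_iD_i$. Let $x$ maximize $\Phi^{D_0}$ among them, with maximum $m$.

Follow the walk from $x_{D_0}$, assigning values to variables as they are added. Along a link, use the values in $y$. Along an ascent, use values that strictly increase $\Phi$ if there are any, and those in $y$ otherwise. By Lemma 1, $\Phi$ never decreases.

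Since the walk is guarded, each element of $M\cap D_0$ was either never added or last added by a link. So the final assignment agrees with $y$ on $M\cap D_0$ and on $\bigcap_iD_i$, and its value is at most $m$. Hence no strict increase occurred, all added values came from $y$, and $\Phi^{D_0}(y)=m$. Repeating the argument with $x=y$ gives $\Phi^{D_i}(y)=m$ for all $i$.

As $f$ and $y$ are arbitrary, every step of the walk expresses an irrelevance. These triples are admissible, because for $B\not\subseteq V$ a closed walk keeps $D_i\cap M$ fixed. So G holds.

*Sufficiency.* Closed walks for $B\not\subseteq V$ keep $D_i\cap M$ fixed, so they are guarded and have no ascents. Fix $B\subseteq V$ and take $\Theta=\{0,1,2,\dots\}^M$. The objects of Lemma 3 are built in four steps.

*Step 1: the functions $F^D$.* A *state* is a pair $(D,W)$ with $D\subseteq N\setminus B$ and $W\subseteq D\cap M$. A *move* from $(D,W)$ to $(D',W')$ requires $D\cap M\subseteq D'$ and $W'\cap D=W$, and is of one of two kinds:

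- *neutral*, if $D$ and $D'$ are linked;
- *strict*, if the step from $D$ to $D'$ is an ascent and $W'\supseteq(D'\setminus D)\cap M$.

Let $\theta^W$ be $\theta$ with the coordinates in $W$ raised to $1+\max\theta$ (the empty maximum is zero). Form a directed graph on the pairs $(D,\theta_D)$. Join $(C,\theta_C)$ and $(D,\theta_D)$ in both directions when $C$ and $D$ are linked. Draw a *strict arc* from $(C,\theta_C)$ to $(D,\theta^W_D)$ whenever a sequence of moves, at least one of them strict, leads from $(C,\emptyset)$ to $(D,W)$.

No cycle contains a strict arc. Otherwise, start the cycle at a strict arc whose $\theta$ has the least maximum, say $m$, and expand all strict arcs into moves. The result is a closed walk with an ascent, along which a coordinate keeps its value until it is dropped. The initial values are at most $m$, and every value added by an ascent exceeds $m$. Such a value must be dropped before the walk closes. So the walk is guarded, contrary to G.

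Enumerate the vertices as $v_1,v_2,\dots$, and put

$$F^D(\theta)=1+\sum\{2^{-k}: v_k\text{ reaches }(D,\theta_D)\},$$

where each vertex reaches itself. This function is constant across links and increases strictly along strict arcs. If the step from $C$ to $D$ is an ascent and $W=(D\setminus C)\cap M$, then $F^C(\theta^W)=F^C(\theta)<F^D(\theta^W)$. So (a) holds.

*Step 2: a bound on states.* Fix $\theta$, and write $F(s)=F^D(\theta^W)$ for $s=(D,W)$. Neutral moves preserve $F$. Let $\alpha(s)$ be the largest $F(C,\emptyset)$ among the states $(C,\emptyset)$ from which moves lead to $s$; one such state is $(D\setminus W,\emptyset)$. Then $1\le\alpha(s)\le F(s)$. Call $s$ *tight* if $\alpha(s)=F(s)$. Every state $(D,\emptyset)$ is tight.

Choose $\delta>0$ with $n\delta$ below all nonzero gaps between values of $F$ on states. Put $\beta(s)=\alpha(s)$ if $s$ is tight, and $\beta(s)=\alpha(s)+\delta|W|$ otherwise. Then $1\le\beta\le F$. Moreover, for a move from $s$ to $s'$:

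(i) $\beta(s)\le\beta(s')$;

(ii) if $s$ is tight and the move is neutral, then $s'$ is tight and $\beta(s')=\beta(s)$;

(iii) in every other case with $W'\ne W$, $\beta(s)<\beta(s')$.

To verify these, note that $\alpha(s)\le\alpha(s')$, which gives (ii). If $s'$ is not tight, then $\beta(s')\ge\beta(s)+\delta(|W'|-|W|)$. If $s'$ is tight and (ii) does not apply, append the move to a sequence attaining $\alpha(s)$. The resulting sequence contains a strict move, so $\alpha(s)<F(s')=\beta(s')$. The choice of $\delta$ then gives $\beta(s)<\beta(s')$.

*Step 3: an extension property.* Let $\tau=\theta^W$, where each element of $M$ is left out of $W$ independently with probability $\epsilon$. Choose $\epsilon>0$ so small that

$$\epsilon'=2\left[\left(\tfrac{1+\epsilon}{1-\epsilon}\right)^n-1\right]$$

is below $1$ and below all nonzero gaps between values of $\beta$. Write $\psi[D,W]=E_\theta[\psi|\tau_D=\theta^W_D]$. Let $\Psi_\theta(T)$ consist of the $\psi$ with $|\psi[D,W]|\le\beta(D,W)$ for all states with $D\supseteq T$. These functions are bounded by $2$ and satisfy (b).

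*Claim.* Let $T\subseteq Q\subseteq N\setminus B$. Let $\varphi$ be a function of $\tau_Q$ with $|\varphi[D,W]|\le\beta(D,W)$ whenever $T\subseteq D\subseteq Q$. Then $\varphi=E_\theta[\psi|\tau_Q]$ for some $\psi\in\Psi_\theta(T)$.

Define $\psi$ separately on each event $\tau_T=\theta_T^{W_0}$, with $W_0\subseteq T\cap M$. For $O\subseteq M\setminus T$, put $s(O)=(TO,W_0)$. Call $O$ *retained* if $O\subseteq Q$, or if $s(O\cap Q)$ is tight and $T(O\cap Q)$ is linked to $TO$. Prescribe

$$\psi[s(O)]=\varphi[s(O)]\ \text{ if $O$ is retained},\qquad\psi[s(O)]=0\ \text{ otherwise}.$$

This triangular system determines $\psi$. The equations with $O\subseteq Q$ give $E_\theta[\psi|\tau_Q]=\varphi$. Since $\varphi[s(O)]=\varphi[s(O\cap Q)]$, property (ii) gives $|\psi[s(O)]|\le\beta(s(O))\le2$.

Adding elements of $V$ to $D$ leaves $\psi[D,W]$ unchanged and, by (i), cannot decrease $\beta$. So it remains to check the states $s'=(TOU,W_0U)$, with $\emptyset\neq U\subseteq M\setminus(TO)$. Inclusion–exclusion gives

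$$\psi[s']=(1-\epsilon)^{-|U|}\sum_{U'\subseteq U}(-\epsilon)^{|U'|}\,\psi[s(OU')].\tag{4}$$

Hence $|\psi[s']-\psi[s(O)]|\le\epsilon'$. This proves $|\psi[s']|\le\beta(s')$ if $O$ is not retained, or if $\beta(s')>\beta(s(O))$.

Otherwise $O$ is retained and, by (iii), $s(O)$ is tight and $TO$ is linked to $TOU$. Then $s(O\cap Q)$ is tight. By (1), any two nested sets between $T(O\cap Q)$ and $TOU$ are linked. By (ii), all states extending $s(O\cap Q)$ within $TOU$ are tight and have the same $\beta$. So every $OU'$ is retained. Applying (4) also to $\varphi$ gives

$$|\psi[s']|=|\varphi[s']|=\big|\varphi[(TOU)\cap Q,\;W_0(U\cap Q)]\big|\le\beta(s').$$

This proves the Claim.

*Step 4: conditions (c) and (d).* For (c), apply the Claim with $Q=T$ and $\varphi$ equal to $F^T(\theta)$ times the indicator of $\tau_T=\theta_T$.

For (d), put $T'=C(T\cap L)$, $Q=CL$ and $\varphi=E_\theta[\psi|\tau_Q]$. If $T'\subseteq D\subseteq Q$, then $T\subseteq AD$, and $AD$ is linked to $D$ by H. Since $A\subseteq V$, property (i) gives

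$$|\varphi[D,W]|=|\psi[AD,W]|\le\beta(AD,W)\le\beta(D,W).$$

The Claim, with $T'$ in place of $T$, supplies $\psi'$.

Lemma 3 now gives a representation by logically independent variables, countably infinite in $M$ and binary in $V$. To enlarge a finite set of values, split one value into equally likely parts, independently of everything else. This changes no irrelevance statement. ∎

Both theorems make implication between admissible statements decidable. Axioms H and R are finite conditions. Axiom G is tested by a finite search that records the current set and the elements of $M$ added by ascents and not yet dropped.

Three examples separate the axiom systems. In each the target is $\{0\}$, a link is written $C$–$D$, and $12$ stands for $\{1,2\}$.

**Example 1 (R is stronger than the axioms of [1]).** Take the links 3–23, 1–13, 1–12 and 2–12. Property (1) derives nothing new from them. But R2, with $C=3$, $C'=23$, $D=13$ and $D'=2$, gives $23\approx3\preceq13\approx2$. So these four statements force $X_3$ to be irrelevant to $X_0$ given $X_2$, for all discrete variables.

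**Example 2 (logical independence matters).** Take the links 3–23, 4–34, 1–14, 1–12 and 2–12. The closed walk $2,23,3,34,4,14,1,12,2$ is guarded. So in the product setting these links force the link 2–23.

In the unrestricted setting they force nothing. Let $\preceq$ be the equivalence they generate, whose nontrivial classes are $\{1,2,12,14\}$, $\{3,23\}$ and $\{4,34\}$. It satisfies R1. A violation of R2 would need ascents in opposite directions between two of these classes. The only ascents between them are from 2 to 23, from 3 to 34 and from 4 to 14. So Theorem 1 represents exactly the five links.

**Example 3 (finiteness matters).** Take the links 1–12, 2–23 and 3–13, the premises of Studený's cyclic rule [13], in the product setting. If $1\in V$, the walk $1,13,3,23,2,12,1$ is guarded, and the link 2–12 follows.

If $M=\{1,2,3\}$, the only ascents available to a closed walk are from 1 to 13, from 3 to 23 and from 2 to 12. The element added by the last ascent is never dropped. So G holds, and Theorem 2 gives a compact credal set with positive lower probabilities that violates the cyclic rule.

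## 5 Independence and the Extended Axioms

Independence also obeys rules beyond A1–A4. Read the four premises of Example 1 as independences, and add their images under the exchange of 0 and 3. Applying the example twice shows that $X_0$ and $X_3$ are independent given $X_2$. Axioms A1–A4 cannot derive this, since every premise has singleton sides.

This rule uses two distinguished variables. The next theorem shows that, with only one, the axioms in Theorem 2 of [1] are already complete. For a structure $\mathcal S$, let $\mathcal S^s$ consist of the triples with nonempty sides that belong to $\mathcal S$ in both directions.

**Theorem 3.** *Let $\mathcal J$ be a symmetric set of admissible triples with nonempty sides.*

1. *In the unrestricted setting, $\mathcal J$ is the set of admissible independences of some credal set if and only if it satisfies H.*
2. *In the product setting, this is so if and only if $\mathcal J=\overline{\mathcal J}^{\,s}$, where $\overline{\mathcal J}$ is the least structure that contains $\mathcal J$ and satisfies H and G.*

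*Proof.* In part 1, necessity follows from Lemma 2 in one direction of irrelevance and from (1) in the other. For sufficiency, add to $\mathcal J$ all triples with target $\{0\}$ and all triples with $A=\emptyset$. The resulting structure $\mathcal S$ satisfies H, and satisfies R with a single class. Also $\mathcal S^s=\mathcal J$. Apply Theorem 1.

In part 2, the least structure exists because H and G are preserved by intersections. (Enlarging a structure only turns ascents into links, so a guarded walk stays guarded.) If $\mathcal J=\mathcal S^s$ for a representable $\mathcal S$, then $\mathcal J\subseteq\overline{\mathcal J}\subseteq\mathcal S$ by Theorem 2, so $\mathcal J=\overline{\mathcal J}^{\,s}$. Conversely, Theorem 2 represents $\overline{\mathcal J}$. ∎

## 6 Conclusion

The semi-graphoid axioms make no reference to the values a variable can take. The exact axioms for Walley's irrelevance depend on those values, through both their number and their logical relations. The reason lies in Lemma 1: information that changes an upper expectation must be able to raise it. With finitely many values, such increases cannot continue around a cycle. With infinitely many they can, unless a guard returns the variables to their starting values.

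The restriction to admissible triples cannot simply be dropped. In Example 3, with $X_1,X_2,X_3$ infinite, add the inadmissible statement that $X_2$ is irrelevant to $X_1$. Axioms H and G derive nothing from it. Yet it restores the cyclic rule, as follows.

For any bounded $f(X_0)$, Lemma 1 shows that $\Phi^1,\Phi^2,\Phi^3$ have a common supremum $m$. Suppose $\Phi^1(x_1)=m-\delta$ with $\delta>0$. Then $p=\underline P(x_1)>0$, and the added statement makes $p$ the lower probability of $x_1$ given every $x_2$. So $\Phi^2\le m-\delta p$, a contradiction. Thus $\Phi^1\equiv m$, and Lemma 1 gives $\Phi^3\equiv\Phi^2\equiv m$.

A statement with two infinite-valued sides can therefore constrain irrelevance to an unrelated target. An exact description that includes such statements is left open.
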